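# Bounds on the Size of Convex Relaxations for a Class of Multiplicative Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how small a relaxation can be that bounds a product of real powers of $p$ positive affine functions, over a polytope with $m$ constraints, to relative accuracy $\epsilon$. The relaxation may use any auxiliary variables, but it must stay accurate when one further linear constraint is appended. Let $\kappa$ be the number of positive exponents, reduced by one if the exponents have a nonnegative sum. Fix the exponents, with $\kappa\ge1$, a range $[1/\rho,\rho]\supseteq[1/2,2]$ for the factors, and $\theta>0$. For $m\ge\epsilon^{-\theta}$, we prove that the worst-case number of constraints is $m\epsilon^{-\kappa/2}$, up to a power of $\ln m$. The upper bound is attained by a linear program. The lower bound is unconditional and allows arbitrary convex constraints of bounded dimension. It extends to the total size of a branch-and-cut proof whose regions and cuts are specified by polylogarithmically many bits and which uses the appended constraint only as a linear row. In the same model, for $m\ge2^{\theta p}$, matching the two-piece relaxation of Jiao, Wang and Shen with $p$ unit exponents takes $m2^p$ constraints in the worst case, up to a power of $\ln m$.

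**Key words:** *multiplicative problem, piecewise linear relaxation, extended formulation, branch-and-bound, lower bound*

**Mathematics Subject Classification:** *90C26, 90C60, 52B12*

## 1 Introduction

We consider the problem

$$(\mathrm{MP}):\quad \min\ \prod_{j=1}^p t_j(x)^{\gamma_j}\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n\mid Ax\le b\},$$

where $A$ has $m$ rows, $X$ is nonempty and bounded, the affine functions $t_j$ are positive on $X$, and the $\gamma_j$ are nonzero real numbers. Accuracy is measured additively in the logarithmic objective $s(x)=\sum_j\gamma_j\ln t_j(x)$. Let $p_+$ be the number of positive exponents, and put

$$\kappa=\begin{cases}p_+-1,&\text{if }\sum_j\gamma_j\ge0,\\ p_+,&\text{if }\sum_j\gamma_j<0.\end{cases}$$

Matsui [17] proved that (MP) is NP-hard even for two factors. Approximation schemes for a fixed number of positive exponents are known [18], and Zhang [23] gave a simplicial branch-and-bound algorithm for general exponents. Jiao, Wang and Shen [13] replace each logarithm by a piecewise linear estimator and branch in the image space. For fixed exponents and ranges, their analysis gives $O(\epsilon^{-p})$ subproblems with $O(m)$ constraints each. Their aim of obtaining a stronger relaxation at little extra cost raises the question of how much can be saved in this way.

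Counting pieces does not answer this question. Secant approximation on a grid of mesh $\sqrt\epsilon$ is classical [20], and Magnanti and Stratila [16] bounded the number of pieces from below. However, auxiliary variables can represent exponentially many pieces [4]. Lower bounds that allow such variables start from the work of Yannakakis [21]. They are known for approximations of combinatorial problems [5, 6, 15] and for semidefinite blocks of fixed order [11]. Conforti et al. [8] bounded the number of variables needed for a union of polytopes. Kwan et al. [14] found polytopes with $N$ vertices, dimension $N^{o(1)}$ and exact extension complexity $N^{1-o(1)}$. To our knowledge, no earlier result determines the exponent of $1/\epsilon$ for lifted relaxations of (MP).

As usual for extended formulations, some part of the input must be withheld, since otherwise a relaxation could simply record the optimal value. We withhold a single linear constraint. For fixed $\theta>0$ and convex constraints of bounded dimension, we obtain the following results, each up to a power of $\ln m$.

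(i) For fixed exponents with $\kappa\ge1$, a fixed range of the factors containing $[1/2,2]$, and $m\ge\epsilon^{-\theta}$, the worst-case size of an $\epsilon$-accurate relaxation is $m\epsilon^{-\kappa/2}$ (Theorems 2.3 and 4.3).

(ii) The same lower bound holds for the total size when disjoint regions and cuts are chosen after the last constraint is seen. Here each region and cut must be specified by polylogarithmically many bits, and the last constraint must enter only as a linear row (Theorem 4.3).

(iii) Under the assumptions of (i), with $p_+\ge1$ in place of $\kappa\ge1$, approximating the convex envelope of $s$ over $X$ takes size $m\epsilon^{-p_+/2}$ (Theorems 2.3 and 4.5).

(iv) For unit exponents and $m\ge2^{\theta p}$, matching the two-piece relaxation of [13] takes size $m2^p$ (Theorem 4.6).

The upper bounds combine known tools, and our contribution is the lower bounds. They rest on a counting theorem for sparse sums of nonnegative matrices of low rank. When all terms have rank one and all are counted, estimates of this kind are due to Chan et al. [6] and Lee et al. [15]. Our proof uses cliques, colourings and sunflowers, as in [19, 1], and the pigeonhole pseudo-distribution from proof complexity (see [9]). We then embed the resulting matrix in (MP) without losing any power of $\epsilon$. The idea of storing discrete choices in the digits of a few factors goes back at least to [17].

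Section 2 defines the relaxations and proves the upper bounds. Section 3 analyses branch-and-bound certificates. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2 Piecewise Linear Relaxations and their Size

Throughout this section, $1/\rho\le t_j\le\rho$ on $X$ for a fixed $\rho\ge2$. For $v\in\mathbb R$ and a closed half-space $H$, called a *side constraint*, let

$$S(v)=\{x\in X\mid s(x)\le v\},\qquad \operatorname{opt}(H)=\min\{s(x)\mid x\in X\cap H\}.$$

If $X\cap H\neq\emptyset$, the latter problem is again an instance of (MP). Proving the bound $\operatorname{opt}(H)>v$ means proving that $S(v)\cap H=\emptyset$.

**Definition 2.1.** A *convex system* $R$ of *size* $r\ge1$ and *arity* $D\ge1$ consists of finitely many linear equations in variables $(x,z)$ and of constraints

$$A_i(x,z)\in K_i,\qquad i=1,\dots,r,$$

where $A_i$ is an affine map into $\mathbb R^D$ and $K_i\subseteq\mathbb R^D$ is any convex set. The system is *linear* if these constraints are linear inequalities. Let $\operatorname{proj}R$ be the set of all $x$ that extend to a solution. We say that $R$ *relaxes* a set $S$ if $S\subseteq\operatorname{proj}R$, and that it *excludes* $H$ if $H\cap\operatorname{proj}R=\emptyset$.

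(i) An *$\epsilon$-relaxation at level $v$* is a system that relaxes $S(v)$ and excludes every $H$ with $\operatorname{opt}(H)>v+\epsilon$.

(ii) An *$\epsilon$-envelope* is a system in $(x,\lambda,z)$ that relaxes $\{(x,s(x))\mid x\in X\}$ and whose solutions satisfy $x\in X$ and $\lambda\ge\check s(x)-\epsilon$. Here $\check s$ is the convex envelope of $s$ over $X$.

Equations and auxiliary variables are not counted. Three-dimensional second-order, exponential and power cones have arity 3. A semidefinite block of order $N$ has arity $N(N+1)/2$.

We use two published facts.

* (Balas [3]) If each of $N$ nonempty polytopes is the projection of a linear system of size at most $r$, then the convex hull of their union is the projection of a linear system of size at most $N(r+1)$.
* (Ben-Tal and Nemirovski [4]) For $0<\eta<1/2$, some linear system of size $O(\ln(1/\eta))$ has a projection that contains the cone $\|(\xi_1,\xi_2)\|\le\xi_3$ and lies in the cone $\|(\xi_1,\xi_2)\|\le(1+\eta)\xi_3$.

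The following consequence is known; see [4, 22]. We include a short proof.

**Lemma 2.2.** *Fix $0<l<u$. For $0<\delta<1/2$ there is a polytope $P_\delta\subseteq[l,u]\times[\ln l,\ln u]$, the projection of a linear system of size $O(\ln^2(1/\delta))$, that contains the graph of $\ln$ over $[l,u]$ and whose points $(t,\lambda)$ satisfy $\lambda\le\ln t+\delta$.*

*Proof.* By scaling, let $l=1$. Impose

$$0\le\lambda\le\ln u,\qquad z_0=1+2^{-N}\lambda,\qquad 1\le z_i\le u,\qquad z_N\le t\le u,$$

and require $(2z_{i-1},z_i-1,z_i+1)$ to lie in the approximate cone for $i=1,\dots,N$. For $\lambda=\ln t$, the choice $z_i=z_{i-1}^2$ is feasible. Conversely, every solution satisfies $z_{i-1}^2\le z_i(1+3\eta u)$. Hence

$$\ln t\ge2^N\ln z_0-3\cdot2^N\eta u\ge\lambda-2^{-N-1}\ln^2u-3\cdot2^N\eta u.$$

Take $\eta=4^{-N}$ and a suitable $N=O(\ln(1/\delta))$. □

**Theorem 2.3.** *There is a constant $C=C(\gamma,\rho)$ such that, for every instance, every $v$ and every $0<\epsilon<1/2$, there exist*

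(i) *a linear $\epsilon$-relaxation at level $v$ of size at most $C(m+\ln^2(1/\epsilon))\,\epsilon^{-\kappa/2}$;*

(ii) *a linear $\epsilon$-envelope of size at most $C(m+\ln^2(1/\epsilon))\,\epsilon^{-p_+/2}$.*

*Proof.* Put $t_0\equiv1$, $\gamma_0=-\sum_{j=1}^p\gamma_j$ and $\delta=\epsilon/(1+\sum_{j=0}^p|\gamma_j|)$. Divide $[\rho^{-2},\rho^2]$ into $K$ equal intervals, and let $\ell_1,\dots,\ell_K$ be the corresponding secants of $\ln$. By concavity, their minimum is the piecewise linear interpolant, whose error is at most $\rho^8/(8K^2)$. Thus some $K=O(\epsilon^{-1/2})$ gives

$$\ln t-\delta\le\min_i\ell_i(t)\le\ln t\qquad(\rho^{-2}\le t\le\rho^2).\tag{2.1}$$

Take $P_\delta$ for the same interval.

(i) Exactly $\kappa+1$ of the numbers $\gamma_0,\dots,\gamma_p$ are positive. Choose $j_0$ with $\gamma_{j_0}>0$. Let $J_+$ contain the other $\kappa$ indices with positive exponent, and let $J_-$ contain those with negative exponent. Since $\sum_{j=0}^p\gamma_j=0$, the ratios $r_j=t_j/t_{j_0}$ satisfy $s=\sum_{j\ne j_0}\gamma_j\ln r_j$.

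For $i\in\{1,\dots,K\}^{J_+}$, let $Q_i$ be the set of all $x\in X$ for which there are $\lambda_j$ with

$$(r_j(x),\lambda_j)\in P_\delta\quad(j\in J_-),\qquad \phi_i:=\sum_{j\in J_+}\gamma_j\ell_{i_j}(r_j(x))+\sum_{j\in J_-}\gamma_j\lambda_j\le v.$$

Multiply these conditions by $t_{j_0}(x)>0$ and absorb this factor into the auxiliary variables. This shows that $Q_i$ is the projection of a linear system of size $m+O(\ln^2(1/\epsilon))$.

By (2.1) and Lemma 2.2, we always have $\phi_i\ge s(x)-\epsilon$. For each $x$, suitable $i$ and $\lambda_j$ give $\phi_i\le s(x)$. Therefore

$$S(v)\subseteq\bigcup_iQ_i\subseteq S(v+\epsilon).$$

A half-space that misses $S(v+\epsilon)$ also misses its convex hull. So the assertion follows by applying Balas's theorem to the nonempty $Q_i$. If all are empty, use the constraint $0\le-1$.

(ii) Use $t_j$ in place of $r_j$, with $J_+$ and $J_-$ the indices in $\{1,\dots,p\}$ with positive and negative exponent. Replace $\phi_i\le v$ by $\phi_i\le\lambda\le\phi_i+\epsilon$. This gives $K^{p_+}$ polytopes that cover the graph of $s$ and on which $\lambda\ge s(x)-\epsilon$. Their convex hull is an $\epsilon$-envelope. □

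**Remark 2.4.** The relaxation (RP) of [13] uses the minimum of two secants for each positive exponent. It is rewritten there as a linear program (LRP) with two extra rows per factor. For $\gamma_j>0$, those rows bound the new variable $\lambda_j$ only from above, while $\gamma_j\lambda_j$ is minimized. As printed, (LRP) is therefore unbounded whenever it is feasible and $p_+\ge1$. The relaxation (RP) itself is valid. Theorem 4.6 gives the cost of replacing it by a convex system.

## 3 Certificates and their Complexity Analysis

We first describe the proofs that branch-and-bound methods produce. We then prove a counting theorem and apply it to these proofs.

### 3.1 Branch-and-bound certificates

**Definition 3.1.** Let $S$ be a subset of a Euclidean space.

A *node* is a pair $(Z,R)$, where the *region* $Z$ is an arbitrary set and $R$ is a convex system that relaxes $S\cap Z$.

A *library* for $S$ is a nonempty finite set of nodes. Its *size* $\Lambda$ is the number of its nodes plus the total number of their constraints. It has arity $D$ if all its systems do.

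A *certificate* for $H$ consists of nodes of the library whose regions are pairwise disjoint and cover $S$, and of a selection of constraints from each of these nodes. In each node, the selected constraints and the equations must together exclude $H$. The *cost* is the number of nodes used plus the number of selected constraints.

The library is fixed in advance, whereas the certificate may depend on $H$ in any way. A single system of size $r$ is a library of size $r+1$.

**Remark 3.2.** Consider a branch-and-bound run on $X\cap H$ with tolerance $\epsilon$, where $\operatorname{opt}(H)>v+\epsilon$. Every incumbent value $UB$ satisfies $UB-\epsilon>v$.

Suppose a region $Z$ is discarded because a convex relaxation over $X\cap Z$, with the row $H$ appended, is infeasible or has value at least $UB-\epsilon$. Bounding its objective by $v$ gives a node for $S(v)$ that excludes $H$. A region removed by the reduction rule of [13, Theorem 3.1] misses $S(v)$, so it is a node with the constraint $0\le-1$. After common boundaries are assigned to one side, the discarded regions form a certificate.

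Assume that each region and its relaxation are determined by the data of (MP) over $X$ and by $B$ further bits. These may be, for example, the endpoints of a rectangle and the incumbent in finite precision. Assume also that the cuts at a node come from a pool of at most $2^B$ constraints. Then all runs draw on one library with $\ln\Lambda=O(B)$.

### 3.2 A counting theorem

Let $k\ge3$, let $V_1,\dots,V_k$ be disjoint finite sets, and let $\Omega=V_1\times\dots\times V_k$. A *colouring* is a map $y:\bigcup_aV_a\to\{1,\dots,k-1\}$. Let $Y_0$ be the set of colourings that use every colour on every $V_a$. Define

$$g(\omega,y)=\#\{(a,a')\mid a<a',\ y(\omega_a)=y(\omega_{a'})\}.$$

By the pigeonhole principle, $g\ge1$.

**Theorem 3.3.** *For each $k\ge3$ there are $n_k$ and $c_k>0$ with the following property. Let $|V_a|\ge n_k$ for all $a$, let $D\ge1$, and suppose that*

$$g(\omega,y)-\tfrac12=\sum_{i=1}^{\Lambda}M_i(\omega,y)\qquad(\omega\in\Omega,\ y\in Y_0),$$

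*where each $M_i$ is a nonnegative matrix of rank at most $D+1$. If for each $y\in Y_0$ at most $r$ of the columns $M_i(\cdot,y)$ are nonzero, then*

$$r\ge\frac{c_k|\Omega|}{(D^2\ln(2\Lambda))^k}.\tag{3.1}$$

*Proof.* *Step 1: a signed density.* Let $z$ be uniform on $\{1,\dots,k-1\}^k$. For a proper subset $I$ of $\{1,\dots,k\}$, let $\psi_I(z)$ be the indicator that the $z_a$, $a\in I$, are distinct, scaled to have mean one. If $a\notin I$ and $I\cup\{a\}$ is proper, then averaging $\psi_{I\cup\{a\}}$ over $z_a$ gives $\psi_I$. Put

$$\psi=\sum_{I\subsetneq\{1,\dots,k\}}(-1)^{k-1-|I|}\psi_I,\qquad W=\max|\psi|.$$

When $\psi$ is averaged over $z_a$, the terms for $I$ and $I\cup\{a\}$ cancel, and only $\psi_{\{1,\dots,k\}\setminus\{a\}}$ remains. Consequently

$$\mathbb E[\psi\mid z_a,\ a\in I]=\psi_I\ge0\quad\text{for every proper }I.\tag{3.2}$$

In particular, $\mathbb E\psi=1$ and $W\ge1$. Since $k\ge3$, also $\mathbb E[\psi\,\mathbf 1\{z_a=z_{a'}\}]=0$ for $a\ne a'$.

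From now on, $y$ is uniform over all colourings, and $\psi_\omega(y)=\psi(y(\omega_1),\dots,y(\omega_k))$. We have shown that $\mathbb E[\psi_\omega(g(\omega,\cdot)-\frac12)]=-\frac12$. Choose $n_k$ so large that

$$\Pr(y\notin Y_0)\le k^2\Big(1-\frac1{k-1}\Big)^{n_k}\le\frac1{8Wk^2}.$$

Extend every $M_i$ by zero outside $Y_0$. Since $0\le g-\frac12\le k^2$, we obtain

$$\sum_i\mathbb E[\psi_\omega M_i(\omega,\cdot)]\le-\tfrac38\qquad(\omega\in\Omega).\tag{3.3}$$

*Step 2: exceptional rows.* Put $\alpha_i(\omega)=\mathbb EM_i(\omega,\cdot)$. Let $\mathcal B_i$ be the set of all $\omega$ with

$$\alpha_i(\omega)>\frac1{8W\Lambda}\qquad\text{and}\qquad\mathbb E[\psi_\omega M_i(\omega,\cdot)]<-\frac{\alpha_i(\omega)}{8k^2}.$$

The indices that fail the first condition contribute at least $-1/8$ to (3.3). The other indices that fail the second also contribute at least $-1/8$, because $\sum_i\alpha_i(\omega)\le k^2$. Hence $W\sum_{i:\,\omega\in\mathcal B_i}\alpha_i(\omega)\ge1/8$ for every $\omega$.

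Let $P_i$ be the probability that the column $M_i(\cdot,y)$ is nonzero. Then $\alpha_i(\omega)\le k^2P_i$ and $\sum_iP_i\le r$. Summing over $\omega$ gives

$$|\Omega|\le8Wk^2\,r\,\max_i|\mathcal B_i|.\tag{3.4}$$

*Step 3: each $\mathcal B_i$ is small.* Regard each $\omega$ as a $k$-element set. Suppose that distinct $\omega^1,\dots,\omega^N\in\mathcal B_i$, with $N\ge2$, form a sunflower. This means that all their pairwise intersections equal one set $F$, so $|F|\le k-1$. Define

$$\beta_l=\frac{M_i(\omega^l,\cdot)}{\alpha_i(\omega^l)},\qquad \xi_l=\psi_{\omega^l}-\mathbb E\big[\psi_{\omega^l}\bigm|y|_F\big].$$

Each $\beta_l$ is nonnegative, has mean one, and is at most $K:=8Wk^2\Lambda$. By (3.2), $\xi_l\le\psi_{\omega^l}$, and so

$$\mathbb E[\beta_l\xi_l]<-\frac1{8k^2}.\tag{3.5}$$

Given $y|_F$, the $\xi_l$ are independent, have mean zero, and each lies in an interval of length $2W$. Let $\Xi=\sum_l\pm\xi_l$ with any fixed signs. Hoeffding's lemma [12] gives $\mathbb Ee^{u\Xi}\le e^{u^2NW^2/2}$ for $u>0$. If $0\le\beta\le K$ and $\mathbb E\beta=1$, then Jensen's inequality gives

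$$u\,\mathbb E[\beta\Xi]\le\ln\mathbb E[\beta e^{u\Xi}]\le\ln K+u^2NW^2/2.$$

Optimizing over $u$ and the signs, we get

$$\sum_{l=1}^N|\mathbb E[\beta\xi_l]|\le W\sqrt{2N\ln K}.\tag{3.6}$$

The $\beta_l$ span a space of dimension at most $D+1$. Choose among them a basis whose determinant has maximal absolute value (a barycentric spanner [2]). By Cramer's rule, every $\beta_l$ is a combination of this basis with coefficients in $[-1,1]$. Applying (3.6) to each basis element and using (3.5), we find

$$\frac N{8k^2}<\sum_l|\mathbb E[\beta_l\xi_l]|\le(D+1)W\sqrt{2N\ln K}.$$

Thus $N<N_0:=128k^4W^2(D+1)^2\ln K$.

By the theorem of Erdős and Rado [10], a family of more than $k!(N-1)^k$ sets of size $k$ contains a sunflower with $N$ members. Hence $|\mathcal B_i|\le k!N_0^k$. Since $W$ depends only on $k$, inequality (3.4) gives (3.1). □

### 3.3 Complexity of certificates

The next argument adapts the factorization method of Yannakakis [21].

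**Theorem 3.4.** *Let $|V_a|\ge n_k$ for all $a$. Suppose that $S$ contains points $x^\omega$, $\omega\in\Omega$, and that affine functions $\ell_y$, $y\in Y_0$, satisfy*

$$\ell_y(x^\omega)=\sigma_\omega\big(g(\omega,y)-\tfrac12\big)\quad\text{with }\sigma_\omega>0.$$

*If a library for $S$ of size $\Lambda$ and arity $D$ provides a certificate of cost at most $r$ for every $H_y=\{\ell_y\le0\}$, then (3.1) holds.*

*Proof.* Ignore the nodes whose regions contain no $x^\omega$. For every other node $(Z,R)$ and every $x^\omega\in Z$, fix a solution $(x^\omega,z^\omega)$ of $R$. For each constraint $i$ of $R$, put

$$a_i(\omega)=A_i(x^\omega,z^\omega),\qquad K_i'=\operatorname{conv}\{a_i(\omega)\mid x^\omega\in Z\}\subseteq K_i.$$

These choices do not depend on $y$.

Fix a certificate for each $H_y$, and consider one of its nodes. The equations and the selected constraints, with $K_i'$ in place of $K_i$, define a nonempty polyhedron on which $\ell_y>0$. By the affine Farkas lemma, all solutions of the equations satisfy

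$$\ell_y(x)=\mu_y+\sum_{i\text{ selected}}f_{i,y}(A_i(x,z)),$$

where $\mu_y\ge0$ and each $f_{i,y}$ is affine and nonnegative on $K_i'$. Set $\mu_y=0$ if the node is not used for $H_y$, and $f_{i,y}=0$ if constraint $i$ is not selected.

To the node and to each of its constraints, associate the matrices

$$\sigma_\omega^{-1}\mathbf 1\{x^\omega\in Z\}\,\mu_y\qquad\text{and}\qquad\sigma_\omega^{-1}\mathbf 1\{x^\omega\in Z\}\,f_{i,y}(a_i(\omega)).$$

There are at most $\Lambda$ such matrices. They are nonnegative and have rank at most $D+1$, and at most $r$ of them are nonzero in any column $y$. Each $x^\omega$ lies in exactly one region of each certificate, so their sum is $g-\frac12$. Now apply Theorem 3.3. □

## 4 Worst-Case Examples

All our examples are built on one polytope. Put $q=k-2$. Let $P$ have variables $\pi_u$ for $u\in\bigcup_aV_a$, and $w_{uu'}=w_{u'u}$ for $u,u'$ in different parts. Its constraints are

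$$w\ge0,\qquad\sum_{u\in V_a}\pi_u=1,\qquad\sum_{u'\in V_a}w_{uu'}=\pi_u\quad(u\notin V_a),\qquad a=1,\dots,k.$$

Thus $\pi$ gives a distribution on each part, and $w$ gives a coupling for each pair of parts. We always take $|V_{k-1}|=|V_k|=\nu$ and $|V_a|\le\nu$ for $a\le q$. Then $P$ is described by $O(k^2\nu^2)$ inequalities.

Each $\omega\in\Omega$ gives a $0/1$ point of $P$, with $\pi$ concentrated on $\omega_a$ in part $a$. Define

$$G_y=\sum_{\{u,u'\}:\ y(u)=y(u')}w_{uu'},\qquad\Delta=\sum_{a=1}^q\Big(1-\max_{u\in V_a}\pi_u\Big).$$

At the point given by $\omega$, we have $G_y=g(\omega,y)$. The last two parts do not appear in $\Delta$, and they will supply the factor $m$ in the lower bounds.

**Lemma 4.1.** *For every colouring $y$, we have $G_y\ge1-2\Delta$ on $P$. For $y\in Y_0$, some point of $P$ has $G_y=0$.*

*Proof.* For $a\le q$, let $u_a$ maximize $\pi$ on $V_a$, and put $\eta_a=1-\pi_{u_a}$. A coupling gives a product set $U\times U'$ mass at least $\pi(U)+\pi(U')-1$. So if two of these vertices $u_a,u_{a'}$ have the same colour, then $G_y\ge1-\eta_a-\eta_{a'}\ge1-2\Delta$.

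Otherwise, exactly one colour is missing from $u_1,\dots,u_q$. Let $\chi$ and $\chi'$ be its masses in $V_{k-1}$ and $V_k$. The monochromatic pairs that join some $u_a$ to $V_{k-1}$ have total mass at least $1-\chi-\Delta$. Those that join some $u_a$ to $V_k$ have mass at least $1-\chi'-\Delta$. Those between $V_{k-1}$ and $V_k$ have mass at least $\chi+\chi'-1$. These three bounds add up to $1-2\Delta$.

For $y\in Y_0$, choose one vertex of each colour in each part, and give it mass $1/(k-1)$. Put $w_{uu'}=1/((k-1)(k-2))$ for chosen vertices of different colours in different parts. Set all other variables to zero. This point lies in $P$ and has $G_y=0$. □

### 4.1 A fixed number of factors

**Example 1.** Let $J$ be a finite set with $|J|\ge2$. Let $\gamma_j>0$, $j\in J$, be weights with minimum $\gamma_{\min}$ and maximum $\gamma_{\max}$. For an integer $L\ge1$, let $V_1,\dots,V_q$ be disjoint copies of

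$$U_L=\Big\{u\in\mathbb Z_{\ge0}^J\Bigm|\sum_ju_j=L\Big\}.$$

Put

$$h_a=\gamma_{\min}(8L)^{-a},\qquad v=L\sum_{a=1}^qh_a,\qquad\mu=\frac{h_q^2}{32\gamma_{\max}}.$$

The polytope $X$ is obtained from $P$ by adding variables $\tau_{ju}$ and $\chi_{j,a}$, and the following constraints for $j\in J$ and $a=1,\dots,q$:

$$\begin{cases}\pi_u\le\tau_{ju}\le\big(1+\frac{h_a}{6\gamma_j}\big)\pi_u,\qquad u\in V_a,\\[2pt] \chi_{j,a}=\sum_{u\in V_a}\tau_{ju},\\[2pt] \chi_{j,a-1}=\sum_{u\in V_a}e^{h_au_j/\gamma_j}\,\tau_{ju},\\[2pt] \chi_{j,q}=1.\end{cases}\tag{4.1}$$

Write $\chi_j=\chi_{j,0}$. On $X$ we have $1\le\chi_j\le e^{1/8}(1+\frac1{48})<2$. The linear functions

$$E_j=\sum_{a=1}^qh_a\sum_{u\in V_a}\pi_uu_j$$

satisfy $\sum_{j\in J}E_j=v$.

**Lemma 4.2.** (i) *Every point of $P$ extends to a point of $X$. The point given by $\omega$ has an extension $x^\omega$ at which $\gamma_j\ln\chi_j=E_j$ for all $j$.*

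(ii) *If $J'\subseteq J$ omits at most one index, then for every colouring $y$,*

$$\sum_{j\in J'}(\gamma_j\ln\chi_j-E_j)\ge\mu(1-G_y)\quad\text{on }X.\tag{4.2}$$

*Proof.* (i) Start from $\chi_{j,q}=1$. For $a=q,\dots,1$, set $\tau_{ju}=\pi_u\chi_{j,a}$ on $V_a$ and define $\chi_{j,a-1}$ by (4.1). Since $L\sum_{a'>a}h_{a'}\le h_a/7$ and $h_a\le\gamma_j$, we have

$$1\le\chi_{j,a}\le e^{h_a/(7\gamma_j)}\le1+\frac{h_a}{6\gamma_j}.$$

So all constraints hold. If $\pi$ is concentrated on $u$ in $V_a$, then $\chi_{j,a-1}=e^{h_au_j/\gamma_j}\chi_{j,a}$. This gives the second assertion.

(ii) Fix a point of $X$ and indices $j$ and $a$. Put $h=h_a/\gamma_j$, so that $Lh\le1/8$. Draw $u\in V_a$ according to $\pi$, and let

$$I=u_j,\qquad\xi=\tau_{ju}/\pi_u\in[1,1+h/6],\qquad\zeta=h(I-\mathbb EI),\qquad V=\mathbb E\zeta^2.$$

Let $(I',\xi')$ be an independent copy of $(I,\xi)$. Because $I-I'$ is an integer,

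$$\mathbb E[\zeta\xi]=\frac h2\,\mathbb E[(I-I')(\xi-\xi')]\ge-\frac{h^2}{12}\mathbb E|I-I'|\ge-\frac{h^2}{12}\mathbb E(I-I')^2=-\frac V6.$$

Since $|\zeta|\le1/8$, we have $e^\zeta\ge1+\zeta+\zeta^2/3$. Therefore $\mathbb E[e^\zeta\xi]\ge\mathbb E\xi+V/6$. Using $\mathbb E\xi\le7/6$ and $V\le1$, we obtain

$$\ln\frac{\chi_{j,a-1}}{\chi_{j,a}}=h\,\mathbb EI+\ln\frac{\mathbb E[e^\zeta\xi]}{\mathbb E\xi}\ge h\,\mathbb EI+\ln\Big(1+\frac V7\Big)\ge h\,\mathbb EI+\frac V8.$$

Multiply by $\gamma_j$ and sum over $a$. With $\operatorname{Var}_a$ denoting the variance under $\pi$ on $V_a$, this gives

$$\gamma_j\ln\chi_j-E_j\ge\frac{h_q^2}{8\gamma_{\max}}\sum_{a=1}^q\operatorname{Var}_a(u_j)=4\mu\sum_{a=1}^q\operatorname{Var}_a(u_j).$$

Distinct elements of $U_L$ differ in at least two coordinates, hence in some coordinate of $J'$. For independent draws $u,u'$ from $V_a$, it follows that

$$\sum_{j\in J'}\operatorname{Var}_a(u_j)\ge\tfrac12\Pr(u\ne u')\ge\tfrac12\Big(1-\max_{u\in V_a}\pi_u\Big).$$

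The left side of (4.2) is thus at least $2\mu\Delta$, and Lemma 4.1 completes the proof. □

*Choice of parameters.* Fix the weights and $\theta>0$, and let $q=\lfloor(|J|-1)/\theta\rfloor+1$. Let $\epsilon$ be small and $m\ge\epsilon^{-\theta}$. Take the largest $L$ for which $\mu\ge4\epsilon$. Then

$$L=\Theta(\epsilon^{-1/(2q)}),\qquad|U_L|=\binom{L+|J|-1}{|J|-1}=\Theta\big(\epsilon^{-(|J|-1)/(2q)}\big).$$

If $|U_L|\le\nu$, then $X$ is described by at most $C_1\nu^2-3$ inequalities, where $C_1$ depends only on $|J|$ and $q$. Take $\nu=\lfloor\sqrt{m/C_1}\rfloor$. Since $(|J|-1)/q<\theta$, we have $n_k\le|U_L|\le\nu$ for all small $\epsilon$. Moreover,

$$|\Omega|=\nu^2|U_L|^q=\Theta\big(m\,\epsilon^{-(|J|-1)/2}\big),\qquad\ln|\Omega|=O(\ln m).\tag{4.3}$$

In each instance below, rows are repeated if necessary so that there are exactly $m$.

**Theorem 4.3.** *Fix exponents $\gamma$ with $\kappa\ge1$ and a number $\theta>0$, and let $k=\lfloor\kappa/\theta\rfloor+3$. There are $c,\epsilon_0>0$, depending only on $\gamma$ and $\theta$, such that the following holds. For $0<\epsilon<\epsilon_0$ and every integer $m\ge\epsilon^{-\theta}$, there are an instance of (MP), with $m$ rows and all factors in $[1/2,2]$, and a level $v$ with these properties.*

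(i) *For every library for $S(v)$ of size $\Lambda$ and arity $D$, there is a side constraint $H$, with $X\cap H\ne\emptyset$ and $\operatorname{opt}(H)>v+\epsilon$, for which every certificate costs at least*

$$\frac{c\,m\,\epsilon^{-\kappa/2}}{(D^2\ln(2\Lambda))^k}.$$

(ii) *Every $\epsilon$-relaxation at level $v$ of arity $D$ has size at least $c\,m\,\epsilon^{-\kappa/2}/(D^2\ln m)^k$.*

*Proof.* (i) Suppose first that $\sum_j\gamma_j\ge0$. Use Example 1 with $J=\{j\mid\gamma_j>0\}$, so that $|J|=\kappa+1$. Let $t_j=\chi_j$ for $j\in J$, and $t_j=1$ otherwise. By Lemma 4.2(i), $s(x^\omega)=v$.

For $y\in Y_0$, put $\ell_y=G_y-\frac12$ and $H_y=\{\ell_y\le0\}$. The set $X\cap H_y$ is nonempty by Lemmas 4.1 and 4.2(i). By (4.2) with $J'=J$,

$$\operatorname{opt}(H_y)\ge v+\mu/2>v+\epsilon.$$

The assertion follows from Theorem 3.4 and (4.3).

Now suppose that $\gamma_0:=-\sum_{j=1}^p\gamma_j>0$. Use Example 1 with $J=\{0\}\cup\{j\ge1\mid\gamma_j>0\}$, so that again $|J|=\kappa+1$. Write its polytope as $X=\{Ax\le b\}$. The Charnes–Cooper map [7], $x\mapsto(x,1)/\chi_0(x)$, is a bijection from $X$ onto the polytope

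$$X'=\{(x',\sigma)\mid Ax'\le\sigma b,\ \sigma\ge0,\ \chi_0(x')=1\}.$$

Here $\sigma=0$ is impossible, since boundedness of $X$ would force $x'=0$. On $X'$, take $t_j=\chi_j(x')$ if $\gamma_j>0$, and $t_j=\sigma$ if $\gamma_j<0$. These factors lie in $[1/2,2]$. At the image of $x$, the objective equals

$$\sum_{j\ge1,\ \gamma_j>0}\gamma_j\ln\chi_j(x)-\Big(\sum_{j=1}^p\gamma_j\Big)\ln\chi_0(x)=\sum_{j\in J}\gamma_j\ln\chi_j(x).$$

The preceding argument now applies to the images of the $x^\omega$, with $\ell_y=G_y(x')-\sigma/2$ and $\sigma_\omega=1/\chi_0(x^\omega)$.

(ii) An $\epsilon$-relaxation of size $r$ is a library of size $r+1$, and it gives each $H_y$ a certificate of cost $r+1\le2r$. If $r\ge|\Omega|$, the assertion follows from (4.3). Otherwise $\ln(2r+2)=O(\ln m)$, and it follows from (i) after decreasing $c$. □

**Remark 4.4.** For bounded $D$, the bounds of Theorems 2.3(i) and 4.3(ii) differ by a factor $O(\ln^km)$. Since $\theta$ is arbitrary, no bound $m^{O(1)}\epsilon^{-\kappa/2+\delta}$ with $\delta>0$ can hold for all instances. By Theorem 4.3(i), this remains true for certificates as long as $D$ and $\ln\Lambda$ are $\epsilon^{-o(1)}$. Semidefinite blocks of order $\epsilon^{-o(1)}$ therefore do not improve the exponent.

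**Theorem 4.5.** *Fix exponents $\gamma$ with $p_+\ge1$ and a number $\theta>0$, and let $k=\lfloor p_+/\theta\rfloor+3$. There is $c=c(\gamma,\theta)>0$ such that, for all small $\epsilon$ and every integer $m\ge\epsilon^{-\theta}$, some instance with $m$ rows and factors in $[1,2]$ has no $\epsilon$-envelope of arity $D$ and size less than*

$$\frac{c\,m\,\epsilon^{-p_+/2}}{(D^2\ln m)^k}.$$

*Proof.* Let $J'=\{j\ge1\mid\gamma_j>0\}$. Use Example 1 with $J=J'\cup\{0\}$, giving the index $0$ weight one. Let $t_j=\chi_j$ for $j\in J'$, and $t_j=1$ otherwise. Put $E=\sum_{j\in J'}E_j$.

By (4.2), the affine function $E+\mu(1-G_y)$ is at most $s$ on $X$, and hence at most $\check s$. Since $\epsilon\le\mu/4$, all solutions of an $\epsilon$-envelope satisfy

$$\ell_y(x,\lambda):=\frac{\lambda-E(x)}\mu+G_y(x)-\frac12\ge\frac14.$$

Also $\ell_y(x^\omega,s(x^\omega))=g(\omega,y)-\frac12$. Apply Theorem 3.4 to the graph of $s$, and conclude as in Theorem 4.3(ii). □

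### 4.2 Two pieces and many factors

Finally, let all $\gamma_j=1$, and let the initial rectangle be $[1,2]^p$. The relaxation (RP) of [13] interpolates each logarithm at $1$, $3/2$ and $2$. With $b_j=t_j-1$, its objective is

$$\phi=\ln2\sum_{j=1}^pb_j+\ln\frac98\sum_{j=1}^p\min\{b_j,1-b_j\}\ \le\ s.\tag{4.4}$$

We say that a convex system *matches (RP) at level $v$* if it relaxes $S(v)$ and excludes every $H$ such that $\phi>v$ on $X\cap H$.

**Example 2.** Divide $\{1,\dots,p\}$ into $q$ blocks of sizes $p_a\in\{\lfloor p/q\rfloor,\lceil p/q\rceil\}$, where $p\ge2q$. For $a\le q$, let $V_a$ consist of the subsets of block $a$ that have $\lfloor p_a/2\rfloor$ elements. Take $X=P$ and

$$t_j=1+\sum_{u\in V_a:\ j\in u}\pi_u\quad(j\text{ in block }a),\qquad v=\ln2\sum_{a=1}^q\lfloor p_a/2\rfloor.$$

Each factor has range exactly $[1,2]$.

**Theorem 4.6.** (i) *For unit exponents and initial rectangle $[1,2]^p$, (RP) is matched at any level by a linear system of size at most $2^p(m+2)$.*

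(ii) *Fix $\theta>0$ and let $k=\lfloor2/\theta\rfloor+3$. There is $c=c(\theta)>0$ such that, for all large $p$ and every integer $m\ge2^{\theta p}$, there are such an instance with $m$ rows and a level at which every matching system of arity $D$ has size at least*

$$\frac{c\,m\,2^p}{(D\ln m)^{2k}}.$$

*Proof.* (i) The function $\phi$ is the minimum of $2^p$ affine functions. Hence $\{x\in X\mid\phi(x)\le v\}$ is a union of $2^p$ polytopes with $m+1$ rows each, and it contains $S(v)$. Apply Balas's theorem.

(ii) Use Example 2 with $q=k-2>2/\theta$. Choose $\nu=\Theta(\sqrt m)$ so that $P$ has at most $m$ rows. Since $2^{p_a}/(p_a+1)\le|V_a|\le2^{p_a}$, we have $n_k\le|V_a|\le\nu$ for large $p$. Also $p=O(\ln m)$. Thus $\ln|\Omega|=O(\ln m)$ and

$$|\Omega|\ge\frac{\nu^22^p}{(p+1)^q}\ge\frac{c'\,m\,2^p}{(\ln m)^q}$$

for some $c'=c'(\theta)>0$.

The first term of (4.4) equals $v$ everywhere on $X$, and $s=v$ at the $0/1$ points given by $\Omega$. By the union bound, a set drawn from $V_a$ according to $\pi$ differs from $\{j\text{ in block }a\mid b_j\ge\frac12\}$ with probability at most $\sum_{j\text{ in block }a}\min\{b_j,1-b_j\}$. It follows that $\phi\ge v+\Delta\ln(9/8)$.

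On $X\cap\{G_y\le\frac12\}$, Lemma 4.1 gives $\Delta\ge1/4$, and so $\phi>v+1/40$. A matching system must therefore exclude all the half-spaces $\{G_y\le\frac12\}$. Theorem 3.4 and the argument for Theorem 4.3(ii) give the bound. □

**Remark 4.7.** The proof shows that the lower bound holds even if the system may lose $1/40$ against (RP). Since $\theta$ is arbitrary, systems of bounded arity and size $m^{O(1)}(2-\delta)^p$, with $0<\delta\le1$, cannot match (RP) on all instances. In particular, no correction of (LRP) with $m+O(p)$ rows can do so.

## 5 Conclusion

For fixed exponents with $\kappa\ge1$, fixed ranges, and $m\ge\epsilon^{-\theta}$, the total size $O(m\epsilon^{-p})$ given by the analysis in [13] can be reduced to $O(m\epsilon^{-\kappa/2})$ for proving a bound at a given level. In the model of Definitions 2.1 and 3.1, with bounded arity and polylogarithmic $\ln\Lambda$, this is optimal up to logarithmic factors. Thus the disjunctive form of the piecewise linear relaxation, applied to ratios of the factors, is nearly as small as any combination of lifting, cutting and branching in this model.

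These results concern relaxations and certificates, and they are not running-time bounds for arbitrary algorithms. They do not cover large semidefinite blocks or products of the side constraint with other constraints. It also remains open whether the exponent $\kappa/2$ is necessary when $m$ is polylogarithmic in $1/\epsilon$.
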